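# Local Quantum Decoders Miss Density Evolution on Full-Rank Pure-State Channels Outside the BPQM Success Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a classical channel, belief propagation estimates all symbols of a random LDPC code at once with the error rate predicted by density evolution, on either side of the threshold. On a pure-state channel, belief propagation with quantum messages (BPQM) attains the corresponding prediction for one symbol, but its measurement disturbs the others. We ask whether a nonzero prediction can be met for all symbols together.

We consider random $(d_v,d_c)$-regular codes of length $N$ over a prime field, with $3\le d_v<d_c$, and symmetric pure-state channels with linearly independent outputs. For every such channel outside the BPQM success region, there is $\theta>0$ such that all decoders with light cones of size at most $N^\theta$ miss the prediction by a constant. Arbitrary connectivity and entangled ancillas are allowed. For binary channels, they lose at least a fixed fraction of the predicted coding gain.

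For sufficiently weak channels, the prediction is the true asymptotic optimum. It is nevertheless missed by all decoders with light cones of size $o(N)$. It is also missed by all decoders that measure blocks of $o(N)$ outputs in a fixed order, even with unlimited classical processing. The proofs rest on a rigidity property: nearly optimal symbol estimates must nearly satisfy the parity checks. Rigidity also gives a Regev-type reduction that requires only nearly optimal symbol error.

## 1 Introduction

Pure-state channels arise in optical communication and in quantum algorithms built on Regev's reduction [17, 18, 21]. If a word $c$ of a linear code $\mathcal C\subseteq\mathbb F_q^N$ is sent through $W\colon x\mapsto|\psi_x\rangle$, the receiver holds
$$\Psi_c=\bigotimes_{i\in[N]}|\psi_{c_i}\rangle .$$
A decoder is a measurement with outcome $z\in\mathbb F_q^N$. For $c$ uniform on $\mathcal C$, its symbol-error rate is
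$$P_{\rm s}=\frac1N\sum_{i\in[N]}\mathbb P\{z_i\ne c_i\}.$$

BPQM estimates the root of a tree code optimally [2, 3], and density evolution computes its error [5, 6]. Let $P_{\rm DE}(W)$ be the limit of this error on deep regular trees. The channels with $P_{\rm DE}(W)=0$ form the BPQM success region. Mandal, Piveteau, Renes and Pfister [1] showed that, in this region, the measurements for different symbols of a random LDPC code can be performed in sequence with vanishing block error. Each outcome is almost certain, so each measurement is gentle.

Outside the region the measurements are no longer gentle, although one typical symbol can still be estimated from a bounded neighbourhood with error close to $P_{\rm DE}(W)$. *Can a local decoder achieve this error for all symbols at once?* For classical channels it can, because observations can be copied. This is the operational meaning of density evolution [7].

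We show that for full-rank pure-state channels it cannot, for the following reason. Optimal classical symbol estimates need not form a codeword, but nearly optimal quantum estimates are forced to satisfy almost all checks. On an expanding graph, a typical estimate $z_i$ can then be inferred from estimates whose light cones avoid the neighbourhood of $i$. On the other hand, a nearly optimal $z_i$ must reproduce the outcome of the BPQM measurement on that neighbourhood. Given $c$, the neighbourhood is in a pure state, so the randomness of this outcome cannot be predicted from outside.

**Related work on quantum message passing.** Augustino et al. [8] and Jordan, Nguyen and Zhou [9] identified the BPQM threshold with a tree reconstruction threshold. The closest lower bound is in [8]. It shows that an estimate formed from a ball of small logarithmic radius cannot beat BPQM on that ball. That bound treats one symbol at a time and is attained for each symbol, so it cannot give more than $P_{\rm s}\ge P_{\rm DE}-o(1)$. Our bound is strictly larger, and the light cones need not follow the Tanner graph.

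Piveteau and Renes [3, 4] showed, for binary linear codes, that bit-optimal projective measurements commute on the span of the code states and compose to the pretty good measurement (PGM). Lemma 6 is a robust form of this fact for general measurements. Alrabiah and Guruswami [10] use bit optimality of the PGM to bound the rate of LDPC codes.

We also borrow several standard ideas. The coset description comes from channel duality [11], and state-dependent operator estimates come from self-testing [22]. Clustering of near-codewords is used for circuit lower bounds in [12]. The exchange of disagreement clusters follows [16].

**Contributions.** The results concern full-rank channels and regular ensembles with $3\le d_v<d_c$. The first three hold with high probability over the code.

- Theorem 11 treats every such channel outside the success region. Each $N^\theta$-local decoder has
$$P_{\rm s}\ge P_{\rm DE}(W)+a\,\kappa^{(d_c-1)/2}.$$
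Here $\kappa$ is the ratio of the smallest to the largest Gram eigenvalue, $\theta=\kappa/(5\ln(d_vd_c))$, and $a>0$ depends only on $q,d_v,d_c$.
- Corollary 12 shows that the power of $\kappa$ is exact for $q=2$. The loss is then at least a fixed fraction of the whole coding gain predicted by density evolution.
- Theorem 14 shows that, on sufficiently weak channels, the PGM attains $P_{\rm DE}$ asymptotically and no decoder does better. A constant gap remains for $o(N)$-local decoders and for adaptive measurements of blocks of size $o(N)$ in a fixed order.
- Theorem 15 turns a circuit whose symbol-error rate is within $\varepsilon\in[1/N,1/2]$ of optimal into an algorithm for noisy sparse linear equations. The algorithm makes $\exp(O(N\varepsilon\ln(1/\varepsilon)))$ calls to the circuit and its inverse. No block-error guarantee is assumed.

The constants are small and have not been optimized. We do not prove a constant gap for unrestricted polynomial-time decoders.

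**Organization.** Section 2 defines the channels, codes and decoders. Section 3 proves rigidity, and Section 4 bounds the error for one symbol estimated from few outputs. Section 5 proves the gap for local decoders. Section 6 treats weak channels, and Section 7 gives the reduction. The appendices prove two preliminary lemmas.

## 2 Preliminaries

### 2.1 Notation

Throughout, $q$ is prime, $\omega=\exp(2\pi\mathrm i/q)$, $3\le d_v<d_c$, and $d=d_vd_c$. These parameters and the channel stay fixed as $N\to\infty$. "With high probability" means with probability tending to one over the code.

We write $\mathbf 1_i$ for the $i$th unit vector and $\mathrm{wt}$ for Hamming weight. An operator *acts on* $S\subseteq[N]$ if it is the identity on the channel outputs outside $S$. Entropy is denoted by $\mathrm{Ent}$ and measured in nats. Put
$$\eta(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(q-1)\qquad(0\le x\le1-1/q),$$
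and $\eta(x)=\ln q$ for larger $x$. This function is concave and nondecreasing.

### 2.2 Symmetric pure-state channels

Up to an isometry, a symmetric pure-state channel has the form
$$|\psi_x\rangle=\sum_{j\in\mathbb F_q}\sqrt{\mu_j}\,\omega^{-xj}|j\rangle ,$$
where the probability vector $\mu$ is its normalized eigen list [1, Section 2]. Set
$$\kappa=\frac{\min_j\mu_j}{\max_j\mu_j},\qquad \kappa_*=\kappa^{(d_c-1)/2}.$$
The channel has *full rank* if $\kappa>0$, that is, if its outputs are linearly independent. **All channels below have full rank.** For $q=2$ this excludes only the useless channel.

Let $P_{\rm err}(W)$ be the optimal error for one uncoded symbol. Let $\tau=\tau(W)$ be the largest trace distance between two outputs. For $e\in\mathbb F_q^N$ write $\mu(e)=\prod_i\mu_{e_i}$.

Let $P_\ell$ be the BPQM error at the root of the depth-$\ell$ regular tree, averaged over independent uniform nonzero edge coefficients. Here the root uses all $d_v$ of its checks, whereas the messages tracked in [1] use $d_v-1$. BPQM is optimal on a tree [1, Theorem 19], so $P_\ell$ decreases to a limit $P_{\rm DE}=P_{\rm DE}(W)$. Let $\mathrm{Reg}_{\rm BPQM}$ be the success region of [1].

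**Lemma 1.**

(a) If $W\in\mathrm{Reg}_{\rm BPQM}$, then $P_{\rm DE}=0$. Otherwise $P_{\rm DE}\ge p_*$, where $p_*>0$ depends only on $q,d_v,d_c$.

(b) Put $s=q(4\tau)^{d_c-1}$. If $d_vs\le\tau$, then, for every depth and all coefficients, the root error is at least $P_{\rm err}(W)-d_vs\ge1-1/q-2\tau$.

The proof is in Appendix A.

### 2.3 Regular LDPC codes

We use the ensemble of [1]. The sockets of $N$ variable nodes and $m=Nd_v/d_c$ check nodes are matched uniformly. Each edge gets an independent uniform nonzero coefficient, and coefficients of parallel edges are added. This gives $H\in\mathbb F_q^{m\times N}$, with $\mathcal C=\ker H$ and row space $\mathcal C^\perp$.

Let $\mathcal N_\ell(i)$ be the ball of radius $2\ell$ around variable node $i$. Its set $J_\ell(i)$ of variable nodes has size at most $d^\ell$. Let $D_\ell(i)$ be the span of the rows of $H$ whose checks lie in this ball.

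**Lemma 2.** There are $\zeta\in(0,1)$ and $\Lambda\ge1$, depending only on $q,d_v,d_c$, such that the following hold with high probability.

(E1) If $\mathrm{wt}(x)\le\zeta N$, then $\mathrm{wt}(x)\le2\,\mathrm{wt}(Hx)$.

(E2) Every $y\in\mathcal C^\perp$ equals $H^{\mathsf T}u$ for some $u$ with $\mathrm{wt}(u)\le\Lambda\,\mathrm{wt}(y)$. If $q$ is odd, $H^{\mathsf T}$ is injective.

The proof is in Appendix B.

### 2.4 Decoders

A decoder may depend arbitrarily on $H$ and $W$. Our notion of locality is a non-signalling condition, as in [13].

**Definition 3.** A decoder is *$L$-local* if there are sets $S_i\subseteq[N]$ with $|S_i|\le L$ such that, for every $I\subseteq[N]$, the marginal POVM of $(z_i)_{i\in I}$ acts on $\bigcup_{i\in I}S_i$.

Every decoder is $N$-local. A circuit of two-qudit gates with depth at most $\log_2L$ is $L$-local, for any connectivity and any ancilla state. Quantum message passing on the Tanner graph for $\ell$ iterations is $d^\ell$-local, whatever the message dimensions and node operations. In particular, the nodes may use approximate cloning.

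**Definition 4.** A decoder is *$L$-block-measuring* if it splits the outputs into blocks of size at most $L$ and measures the blocks one by one in a fixed order. Each POVM may depend on all earlier outcomes, and $z$ is an arbitrary function of the outcomes. No quantum state is kept between blocks.

This class contains decoders that measure disjoint blocks and then use Gaussian elimination, as in [14].

## 3 Rigidity of Symbol-Optimal Measurements

In this section we express the excess error of a decoder as a sum of squares. We then use this expression to bound the probability that a check is violated. Until Corollary 7, $\mathcal C$ is any linear code.

### 3.1 Coset states

Fix any Naimark dilation of the decoder, with isometry $V$ and orthogonal projectors $Q_z$. The unitaries
$$T^a=\sum_z\omega^{a\cdot z}Q_z,\qquad a\in\mathbb F_q^N,$$
satisfy $T^aT^b=T^{a+b}$.

Let $D\subseteq\mathcal C^\perp$ be a subspace. For its cosets $\alpha$, define
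$$p_\alpha=\sum_{e\in\alpha}\mu(e),\qquad \phi_\alpha=p_\alpha^{-1/2}\sum_{e\in\alpha}\sqrt{\mu(e)}\,|e\rangle,\qquad X_D^a=\sum_\alpha|\phi_{\alpha+a}\rangle\langle\phi_\alpha| .$$
The $\phi_\alpha$ are orthonormal and $X_D^aX_D^b=X_D^{a+b}$. If $D$ and $a$ are supported in $S$, then $X_D^a$ acts on $S$. For $c\in D^\perp$ and any $a$,
$$\Psi_c=\sum_\alpha\sqrt{p_\alpha}\,\omega^{-c\cdot\alpha}\phi_\alpha,\qquad p_\alpha\le\kappa^{-\mathrm{wt}(a)}p_{\alpha+a}. \tag{1}$$
It follows that $X_D^h\Psi_c=\Psi_c$ for $h\in D$, and that
$$\langle\Psi_c,X_D^a\Psi_c\rangle=\omega^{c\cdot a}\beta_D(a),\qquad \beta_D(a)=\sum_\alpha\sqrt{p_\alpha p_{\alpha+a}}. \tag{2}$$
Define
$$\pi_i(D)=1-\frac1q\sum_{t\in\mathbb F_q}\beta_D(t\mathbf 1_i).$$

The *ideal measurement for $D$* is the decoder with $V=\mathbb I$ and $T^a=X_D^a+\mathbb I-X_D^0$. By (2), its error at $i$ equals $\pi_i(D)$ for every $c\in D^\perp$. For $D=\mathcal C^\perp$, its measurement vectors in the span of the code states are $|\mathcal C|^{-1/2}\sum_\alpha\omega^{-z\cdot\alpha}\phi_\alpha$ with $z\in\mathcal C$. It is therefore the PGM.

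For $S\subseteq[N]$, let $D(S)$ consist of the words of $\mathcal C^\perp$ supported in $S$. The codes $\mathcal C$ and $D(S)^\perp$ have the same projection to $S$. Hence any quantity depending only on $c_S$ has the same average over both codes.

**Lemma 5.** Let $i\in S$ and $D=D(S)$, and suppose that the marginal POVM of $z_i$ acts on $S$. Then $\varepsilon_i^S:=\mathbb P\{z_i\ne c_i\}-\pi_i(D)$ satisfies
$$\varepsilon_i^S=\frac1{2q}\sum_{t}\sum_\alpha\sqrt{p_\alpha p_{\alpha+t\mathbf 1_i}}\;\big\|T^{t\mathbf 1_i}V\phi_\alpha-V\phi_{\alpha+t\mathbf 1_i}\big\|^2. \tag{3}$$

*Proof.* We may take $c$ uniform on $D^\perp$. By (1) and orthogonality of characters,
$$\begin{aligned}\mathbb P\{z_i=c_i\}&=\frac1q\sum_t\mathbb E_c\,\omega^{-tc_i}\langle V\Psi_c,T^{t\mathbf 1_i}V\Psi_c\rangle\\
&=\frac1q\sum_{t,\alpha}\sqrt{p_\alpha p_{\alpha+t\mathbf 1_i}}\,\langle V\phi_{\alpha+t\mathbf 1_i},T^{t\mathbf 1_i}V\phi_\alpha\rangle .\end{aligned}$$
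Take real parts and use $\mathrm{Re}\langle u,v\rangle=1-\|u-v\|^2/2$ for unit vectors. ∎

Applying Lemma 5 to the code $D^\perp$ with $S=[N]$ shows that $\pi_i(D)$ is the least possible error at $i$ for that code. This has three consequences.

- The error $\pi_i(D)$ is nonincreasing in $D$.
- If $\mathcal N_\ell(i)$ is a tree, then $\pi_i(D_\ell(i))$ is its BPQM error.
- The least symbol-error rate of any decoder is $P_{\rm opt}=\frac1N\sum_i\pi_i(\mathcal C^\perp)$, and the PGM attains it.

### 3.2 Nearly optimal estimates nearly satisfy the checks

For operators $B_t$ indexed by $t\in\mathbb F_q$, possibly depending on $c$, define the seminorm
$$\|B_t\|_*^2=\frac1{2q}\sum_t\mathbb E_{c\in\mathcal C}\|B_t\Psi_c\|^2 .$$
The normalization is chosen because $\sum_t|\omega^{tk}-1|^2=2q$ for $k\neq0$.

**Lemma 6 (Rigidity).** Let $I\subseteq S$ and $D=D(S)$. Suppose that the marginal POVM of $z_i$ acts on $S$ for each $i\in I$.

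(a) For $i\in I$, we have $\|T^{t\mathbf 1_i}V-VX_D^{t\mathbf 1_i}\|_*^2\le\kappa^{-1/2}\varepsilon_i^S$.

(b) If $h\in\mathcal C^\perp$ has support $I$ and weight $w$, then
$$\mathbb P\{h\cdot z\ne0\}\le w\,\kappa^{-(w-1)/2}\sum_{i\in I}\varepsilon_i^S .$$

*Proof.* Let $s$ be a multiple of $\mathbf 1_i$ with $i\in I$, and let $b$ be supported in $S$. Put $B=(T^sV-VX_D^s)X_D^b$. Since $V^\dagger T^sV$ acts on $S$, so does $B^\dagger B$. We may therefore average over $D^\perp$, whose mean output state is $\sum_\alpha p_\alpha|\phi_\alpha\rangle\langle\phi_\alpha|$. This gives
$$\mathbb E_c\|B\Psi_c\|^2=\sum_\alpha p_\alpha\|T^sV\phi_{\alpha+b}-V\phi_{\alpha+b+s}\|^2. \tag{4}$$
For (a), take $b=0$, use $p_\alpha\le\kappa^{-1/2}\sqrt{p_\alpha p_{\alpha+s}}$, and compare with (3).

For (b), write $I=\{i_1,\dots,i_w\}$. Put $s_k=th_{i_k}\mathbf 1_{i_k}$ and $b_k=s_1+\dots+s_k$, with $b_0=0$. Since $b_w=th\in D$, telescoping gives
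$$(T^{th}-\mathbb I)V\Psi_c=\sum_{k=1}^wT^{th-b_k}\big(T^{s_k}V-VX_D^{s_k}\big)X_D^{b_{k-1}}\Psi_c .$$
The squared seminorm of the left side is $\mathbb P\{h\cdot z\ne0\}$.

We bound $p_\alpha$ from both ends of the closed path $\alpha+b_0,\dots,\alpha+b_w$. By (1),
$$p_\alpha\le\kappa^{-(k-1)}p_{\alpha+b_{k-1}},\qquad p_\alpha=p_{\alpha+th}\le\kappa^{-(w-k)}p_{\alpha+b_k}.$$
Thus $p_\alpha\le\kappa^{-(w-1)/2}\sqrt{p_{\alpha+b_{k-1}}p_{\alpha+b_k}}$. By (4) and (3), the $k$th summand has squared seminorm at most $\kappa^{-(w-1)/2}\varepsilon^S_{i_k}$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

In particular, a decoder that is exactly optimal for every symbol outputs a codeword with probability one.

We now return to LDPC codes. The least error for symbol $i$ from $K$ outputs, including the $i$th, is
$$\pi_i^K=\min\{\pi_i(D(S)):i\in S,\ |S|\le K\}.$$

**Corollary 7.** Consider an $L$-local decoder. Let $\ell\ge1$ and $K\ge\min\{N,\ d_c(L+1)+d^\ell\}$. Put
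$$\varepsilon_i=\mathbb P\{z_i\ne c_i\}-\pi_i^K,\qquad \varepsilon_i'=\pi_i(D_\ell(i))-\pi_i^K,$$
and let $\varepsilon,\varepsilon'$ be their averages over $i$. Then $\varepsilon_i,\varepsilon_i'\ge0$, and
$$\mathbb E\,\mathrm{wt}(Hz)\le d\,\kappa_*^{-1}\varepsilon N, \tag{5}$$
$$\Delta_i:=\big\|T^{t\mathbf 1_i}V-VX_{D_\ell(i)}^{t\mathbf 1_i}\big\|_*^2\le2\kappa^{-1/2}(\varepsilon_i+\varepsilon_i'). \tag{6}$$

*Proof.* Whenever Lemma 5 applies with $|S|\le K$, we have $0\le\varepsilon_i^S\le\varepsilon_i$. For (5), apply Lemma 6(b) to each row $h$ with $S=\bigcup_{i\in\mathrm{supp}\,h}(S_i\cup\{i\})$. Each $i$ lies in at most $d_v$ rows.

For (6), take $S=S_i\cup J_\ell(i)$. Apply Lemma 6(a) both to the decoder and to the ideal measurement for $D_\ell(i)$. The second application gives $\|X^{t\mathbf 1_i}_{D_\ell(i)}-X^{t\mathbf 1_i}_{D(S)}\|_*^2\le\kappa^{-1/2}\varepsilon_i'$. Now use the triangle inequality. ∎

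## 4 Estimating One Symbol from Few Outputs

Rigidity measures a decoder against $\pi_i^K$. We next show that no choice of a small polynomial number of outputs improves asymptotically on the tree.

Fix $i$ and let $e\sim\mu^{\otimes N}$. Define
$$\rho_t(e)=\frac{\mu_{e_i+t}}{\mu_{e_i}},\qquad \rho_t^D(e)=\mathbb E[\rho_t\mid e+D]=\frac{p_{e+t\mathbf 1_i+D}}{p_{e+D}} .$$
Both lie in $[\kappa,1/\kappa]$, and $\beta_D(t\mathbf 1_i)=\mathbb E\sqrt{\rho_t^D}$. Consequently
$$|\pi_i(D)-\pi_i(D')|\le\kappa^{-1/2}\max_t\mathbb E\,|\rho_t^D-\rho_t^{D'}|. \tag{7}$$

**Lemma 8.** If (E2) holds, $r\ge2$ and $\mathcal N_r(i)$ is a tree, then
$$\pi_i^K\ge\pi_i(D_r(i))-d_c\Lambda K\kappa^{-3/2}(1-\kappa)^{r-1}.$$

*Proof.* Write $D=D_r(i)$. The function $\rho_t^D$ depends only on the coordinates in $J_r(i)$. We first show that changing $e_j$ at one leaf $j$ changes it by at most $\kappa^{-1}(1-\kappa)^{r-1}$.

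Put a spin $u_s\in\mathbb F_q$ on each check of the tree, with law proportional to $\mu(e+H^{\mathsf T}u)$. Then $\rho_t^D(e)$ is the mean of $\rho_t(e+H^{\mathsf T}u)$, which depends only on the spins adjacent to $i$. Let $s_1,\dots,s_r$ be the checks on the path from $i$ to $j$. The value $e_j$ enters only a factor involving $u_{s_r}$ alone. Hence the conditional mean given $u_{s_r}$ does not depend on $e_j$, and it suffices to bound its oscillation.

The spins $u_{s_r},\dots,u_{s_1}$ form a Markov chain. A transition probability from $x$ to $x'$ is proportional to $f(x')g(x',x)$. Here $f$ collects the factors on the root side of the intervening variable node. The factor $g$ is an average of entries of $\mu$, taken over the other spins at that node. Every row of the transition matrix is therefore at least $\kappa f/\sum f$. So each step contracts oscillations by a factor $1-\kappa$, which proves the claim.

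Now let $i\in S$ and $|S|\le K$, and put $D'=D+D(S)$. The value $\rho_t^{D'}(e)$ is an average of values $\rho_t^D(e+y)$ with $y\in D(S)$. By (E2), each such $y$ is congruent modulo $D$ to a combination of at most $\Lambda K$ rows from outside the tree. Within $J_r(i)$, this combination is supported on at most $d_c\Lambda K$ leaves. Hence
$$|\rho_t^{D'}-\rho_t^D|\le d_c\Lambda K\kappa^{-1}(1-\kappa)^{r-1}.$$
Apply (7) and $\pi_i(D(S))\ge\pi_i(D')$. ∎

From now on, put $r=\lfloor\ln N/(4\ln d)\rfloor$ and $\bar\pi_\ell=\frac1N\sum_i\pi_i(D_\ell(i))$.

**Lemma 9.** With high probability, $\mathcal N_r(i)$ is a tree for all but $N^{2/3}$ indices $i$. If $\ell\to\infty$ and $\ell\le r$, then $\bar\pi_\ell\to P_{\rm DE}$ in probability.

*Proof.* Exploring one ball reveals $O(d^r)$ edges, each of which closes a cycle with probability $O(d^r/N)$, as in [1, Lemma 28]. The expected number of balls with a cycle is thus $O(\sqrt N)$, and Markov's inequality gives the first claim.

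Condition on the graph. If $\mathcal N_\ell(i)$ is a tree, then $\pi_i(D_\ell(i))\in[0,1]$ has mean $P_\ell$ over the coefficients. It is independent of all but $d^{2\ell}\le\sqrt N$ of the other terms. Chebyshev's inequality gives the second claim. ∎

## 5 A Symbol-Error Gap Outside the BPQM Success Region

We now compare two bounds on how well $z_i$ can be predicted from other estimates. Rigidity limits such a prediction, while expansion supplies one.

**Lemma 10.** Assume (E1). In the setting of Corollary 7,
$$\bar\pi_\ell\le\frac{28d}{\zeta\kappa_*}(\varepsilon+\varepsilon')+\frac{Ld^\ell}{\zeta N}.$$

*Proof.* Let $F_i=\{j:S_j\cap J_\ell(i)\ne\varnothing\}$.

*The limit on prediction.* Let $g\colon\mathbb F_q^N\to\mathbb F_q$ depend only on the coordinates outside $F_i$. Put $G^t=\sum_z\omega^{tg(z)}Q_z$, so that
$$\|T^{t\mathbf 1_i}V-G^tV\|_*^2=\mathbb P\{z_i\ne g(z)\}.$$
By locality, the contraction $V^\dagger G^tV$ acts on the complement of $J_\ell(i)$. The operator $X_{D_\ell(i)}^{t\mathbf 1_i}$ acts on $J_\ell(i)$. Since $\Psi_c$ is a product state, (2) gives
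$$\big|\langle G^tV\Psi_c,\,VX_{D_\ell(i)}^{t\mathbf 1_i}\Psi_c\rangle\big|\le\beta_{D_\ell(i)}(t\mathbf 1_i).$$
Both vectors have unit norm, so $\|G^tV-VX_{D_\ell(i)}^{t\mathbf 1_i}\|_*^2\ge\pi_i(D_\ell(i))$. By the triangle inequality,
$$\pi_i(D_\ell(i))\le2\,\mathbb P\{z_i\ne g(z)\}+2\Delta_i. \tag{8}$$

*The predictor.* Let $\mathcal G=\{z:\mathrm{wt}(Hz)\le\zeta N/8\}$. Call two words of $\mathcal G$ equivalent if their distance is at most $\zeta N$. By (E1) their distance is then at most $\zeta N/2$, so the relation is transitive. In each class choose a word of least syndrome weight, and let $\bar z$ be the chosen word in the class of $z$. By (E1),
$$\mathrm{wt}(z-\bar z)\le4\,\mathrm{wt}(Hz)\qquad(z\in\mathcal G).$$

We have $\sum_i|F_i|\le NLd^\ell$. Thus $|F_i|\le\zeta N$ for all but $Ld^\ell/\zeta$ indices. Call the indices with $|F_i|\le\zeta N$ good.

For good $i$, all words of $\mathcal G$ that agree with $z$ outside $F_i$ lie in one class. Let $g_i(z)$ be the $i$th coordinate of the chosen word of that class, or $0$ if there is no such word. Then $g_i$ depends only on the coordinates outside $F_i$, and $g_i(z)=\bar z_i$ for $z\in\mathcal G$. By Markov's inequality,
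$$\sum_{i\text{ good}}\mathbb P\{z_i\ne g_i(z)\}\le4\,\mathbb E\,\mathrm{wt}(Hz)+N\,\mathbb P\{z\notin\mathcal G\}\le\frac{12}\zeta\,\mathbb E\,\mathrm{wt}(Hz).$$
Sum (8) over the good indices and bound each remaining term by one. With (5) and (6), this gives
$$\bar\pi_\ell\le\frac{24d}{\zeta\kappa_*}\varepsilon+4\kappa^{-1/2}(\varepsilon+\varepsilon')+\frac{Ld^\ell}{\zeta N},$$
which implies the claim. ∎

**Theorem 11.** There is $a>0$, depending only on $q,d_v,d_c$, with the following property. Let $W\notin\mathrm{Reg}_{\rm BPQM}$ have full rank, and put $\theta=\kappa/(5\ln d)$. With high probability, every $N^\theta$-local decoder satisfies
$$P_{\rm s}\ge P_{\rm DE}(W)+a\,\kappa^{(d_c-1)/2}.$$
In particular, this holds for all circuits of two-qudit gates with depth at most $\theta\log_2N$.

*Proof.* Take $L=N^\theta$, $\ell=\lfloor\ln\ln N\rfloor$ and $K=d_c(L+1)+d^\ell$. Then
$$K(1-\kappa)^{r-1}=O\big(N^{\theta-\kappa/(4\ln d)}\big)\to0 .$$
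Lemmas 2, 8 and 9 give $\varepsilon'\le\bar\pi_\ell-\bar\pi_r+o(1)$ with high probability. Hence $\varepsilon'\to0$ and $\bar\pi_\ell\to P_{\rm DE}$ in probability. Neither quantity depends on the decoder.

Since $Ld^\ell=o(N)$ and $P_{\rm s}=\bar\pi_\ell-\varepsilon'+\varepsilon$, Lemma 10 yields
$$P_{\rm s}\ge\Big(1+\frac{\zeta\kappa_*}{28d}\Big)P_{\rm DE}-o(1) \tag{9}$$
with high probability, uniformly over the decoders. By Lemma 1(a), we may take $a=\zeta p_*/(56d)$. ∎

Let $G(W)=P_{\rm err}(W)-P_{\rm DE}(W)$ be the coding gain predicted by density evolution. Let $P_{\rm loc}$ be the least symbol-error rate of an $N^\theta$-local decoder.

**Corollary 12.** Let $q=2$. There is $a'>0$, depending only on the degrees, such that for every full-rank $W\notin\mathrm{Reg}_{\rm BPQM}$, with high probability,
$$a'\,G(W)\le P_{\rm loc}-P_{\rm DE}(W)\le G(W).$$
Moreover $G(W)=\Theta(\kappa^{(d_c-1)/2})$, with constants depending only on the degrees.

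*Proof.* Measuring each output separately is $1$-local and has error $P_{\rm err}(W)$. This proves the upper bound and, with Theorem 11, shows that $G(W)\ge a\kappa_*$.

If the hypothesis of Lemma 1(b) holds, then $G(W)=O(\tau^{d_c-1})$. If it fails, then $\tau$ is bounded below and the same estimate is trivial. Since $\tau=2\sqrt{\mu_0\mu_1}\le2\sqrt\kappa$, we get $G(W)=O(\kappa_*)$. Theorem 11 now gives the lower bound. ∎

The gap survives a small amount of mixing. Let $W'$ be $W$ followed by a quantum channel that moves each output by at most $\delta$ in trace distance. A local decoder for $W'$ defines a local decoder for $W$, so it obeys Theorem 11. The optimal depth-$\ell$ tree error for $W'$ is at most $P_\ell+d^\ell\delta$. This is below $P_{\rm DE}(W)+a\kappa_*/2$ if $\ell$ is chosen large and then $\delta$ small.

Theorem 11 also covers sequential BPQM of depth $\ell=o(\ln\ln N)$ in a uniformly random order. The expected number of time-ordered chains of $k$ successively overlapping neighbourhoods is at most $Nd^{2\ell k}/k!$. This tends to zero for $k=\lceil2\ln N/\ln\ln N\rceil$, so the light cones have size $N^{o(1)}$ with probability tending to one. This estimate does not cover the depth $\Theta(\ln\ln N)$ used in [1].

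## 6 Weak Channels

Call a full-rank channel *weak* if $2\tau\le(6qd)^{-\Lambda}$. We show that on weak channels density evolution gives the true optimum, and we extend the gap to two further classes of decoders.

A weak channel satisfies the hypothesis of Lemma 1(b). All its tree errors are therefore at least $1/4$, and it lies outside the success region. Averaging $1-|\langle\psi_0|\psi_x\rangle|^2\le\tau^2$ over $x$ gives $1-\sum_j\mu_j^2\le\tau^2$, so $\max_j\mu_j\ge1-\tau^2$. Separating the largest entry and using Cauchy–Schwarz on the rest, we obtain
$$\sum_j\sqrt{\mu_j\mu_{j+t}}\le2\tau\qquad(t\ne0). \tag{10}$$

**Lemma 13.** If $W$ is weak and (E2) holds, then for all $i$ and $\ell\ge1$,
$$0\le\pi_i(D_\ell(i))-\pi_i(\mathcal C^\perp)\le\kappa^{-3/2}\sqrt{d_v2^{-\ell}} .$$

*Proof.* Draw $e\sim\mu^{\otimes N}$. Given the coset $e+\mathcal C^\perp$, draw an independent copy $e'$. For each $y\in\mathcal C^\perp$, fix a least-weight solution $u(y)$ of $H^{\mathsf T}u=y$, and put $u=u(e'-e)$.

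Call two checks adjacent if they share a variable node. At most one component of $\mathrm{supp}\,u$ contains a check adjacent to $i$. Let $v$ be the restriction of $u$ to this component, or $0$ if there is none. Put $y_1=H^{\mathsf T}v$ and $y_2=H^{\mathsf T}(u-v)$. These vectors have disjoint supports, and $y_2$ vanishes at $i$.

Consider the map $(e,e')\mapsto(e+y_1,e'-y_1)$. It exchanges the two vectors on $\mathrm{supp}\,y_1$ and keeps their coset, so it preserves the probability of the pair. It is also an involution. Indeed, for $q=2$ the difference $e'-e$ is unchanged, and for odd $q$ the new difference has the unique preimage $u-2v$. Since $(e+y_1)_i=e_i'$, we obtain, for $D=D_\ell(i)$,
$$\begin{aligned}\mathbb E\big(\rho_t^D-\rho_t^{\mathcal C^\perp}\big)^2&=\mathbb E\,\rho_t(e)\rho_t^D(e)-\mathbb E\,\rho_t(e')\rho_t^D(e)\\
&=\mathbb E\,\rho_t(e')\big[\rho_t^D(e+y_1)-\rho_t^D(e)\big]\le\kappa^{-2}\,\mathbb P\{\mathrm{wt}(v)>\ell\}.\end{aligned}$$
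The last step holds because $\mathrm{wt}(v)\le\ell$ implies $y_1\in D$.

Fix a possible value $v_0$ of $v$, of weight $w$, and put $y_0=H^{\mathsf T}v_0$. By minimality of $u$, the vector $v_0$ is a least-weight preimage of $y_0$. So (E2) gives $\mathrm{wt}(y_0)\ge w/\Lambda$.

Given $e$, on the event $v=v_0$, the injection $e'\mapsto e'-y_0$ stays in the coset and multiplies $\mu(e')$ by $\mu(e)/\mu(e+y_0)$. Therefore
$$\mathbb P\{v=v_0\mid e\}\le\min\Big\{1,\frac{\mu(e+y_0)}{\mu(e)}\Big\}\le\sqrt{\frac{\mu(e+y_0)}{\mu(e)}} .$$
By (10), $\mathbb P\{v=v_0\}\le(2\tau)^{w/\Lambda}\le(6qd)^{-w}$.

In a graph of degree at most $d$, at most $(3d)^w$ connected sets of size $w$ contain a given vertex. So there are at most $d_v(3qd)^w$ choices of $v_0$, and $\mathbb P\{\mathrm{wt}(v)>\ell\}\le d_v2^{-\ell}$. Now apply (7). ∎

**Theorem 14.** Let $W$ be weak, and let $L=L(N)=o(N)$.

(a) $P_{\rm opt}\to P_{\rm DE}(W)$ in probability.

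(b) With high probability, every $L$-local decoder has $P_{\rm s}\ge P_{\rm DE}(W)+a\kappa^{(d_c-1)/2}$.

(c) There is $\delta>0$, depending only on $W,d_v,d_c$, such that with high probability every $L$-block-measuring decoder has $P_{\rm s}\ge P_{\rm DE}(W)+\delta$.

*Proof.* Part (a) follows from Lemmas 9 and 13. For the other parts, use Corollary 7 with $K=N$, which applies to every decoder. Then $\varepsilon=P_{\rm s}-P_{\rm opt}$, and $\varepsilon'=O(2^{-\ell/2})$ by Lemma 13.

For (b), let $\ell\to\infty$ so slowly that $\ell\le r$ and $Ld^\ell=o(N)$. Lemma 10 again gives (9).

For (c), fix $\ell$ so large that
$$8\zeta^{-1}\kappa^{-1/2}\varepsilon'\le\frac{\kappa}{24q}, \tag{11}$$
and put $\gamma=\zeta/(2d^\ell)$. Let $B$ be a union of the last blocks with $\gamma N/2\le|B|\le\gamma N$, and let $A$ be its complement.

Refine the measurement of $A$ to a rank-one POVM $\{|k_\xi\rangle\langle k_\xi|\}$. Let $V_\xi$ dilate the subsequent measurement of $B$. We use the dilation $V=\sum_\xi|\xi\rangle\langle k_\xi|\otimes V_\xi$, in which each $Q_z$ is block diagonal in $\xi$.

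Let $z'$ be an independent copy of $z$ given $(c,\xi)$, and put $v_j=\mathbb P\{z_j\ne z'_j\}$. Let $\Pi_c$ project onto the orthogonal complement of the vectors $|\xi\rangle\otimes V_\xi\Psi_{c_B}$. Then $\|\Pi_cT^{t\mathbf 1_j}V\Psi_c\|^2$ is the mean over $\xi$ of the conditional variance of $\omega^{tz_j}$. Hence
$$\|\Pi_cT^{t\mathbf 1_j}V\|_*^2=v_j/2. \tag{12}$$

*The two copies are close.* If $J_\ell(j)\subseteq A$, then $\Pi_cVX_{D_\ell(j)}^{t\mathbf 1_j}\Psi_c=0$, so $v_j\le2\Delta_j$. This covers all but $d^\ell|B|\le\zeta N/2$ indices. By Markov's inequality and (6),
$$\mathbb P\{\mathrm{wt}(z-z')>\zeta N\}\le8\zeta^{-1}\kappa^{-1/2}(\varepsilon+\varepsilon').$$
Outside this event, (E1) gives $\mathrm{wt}(z-z')\le2\,\mathrm{wt}(Hz)+2\,\mathrm{wt}(Hz')$. By (5),
$$\sum_{j\in B}v_j\le8\zeta^{-1}\kappa^{-1/2}(\varepsilon+\varepsilon')|B|+4d\kappa_*^{-1}\varepsilon N. \tag{13}$$

*The two copies differ on $B$.* Let $j\in B$ and $D=\mathcal C^\perp$, and take $\rho_t^D$ at the coordinate $j$. For any input vector $\chi$, the norm $\|\Pi_cV\chi\|$ equals the norm of the part of $\chi$ orthogonal to $\Psi_{c_B}$ on $B$. This is at least the norm of the part orthogonal to $\psi_{c_j}$ on output $j$.

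Up to a phase, $\chi=X_D^{t\mathbf 1_j}\Psi_c$ is obtained from $\Psi_c$ by multiplying the amplitude of $|e\rangle$ by $f(e)=\sqrt{\rho^D_{-t}(e)}$. Thus $\|\Pi_cV\chi\|^2\ge\mathbb E\,\mathrm{Var}_{e_j}f$, where the variance is over $e_j$ with the other coordinates fixed.

The product of $f$ over the $q$ values of $e_j$ equals $1$, so $1$ lies between the least and greatest of these values. If their difference is $s$, then $(f-1)^2\le s^2$ and $\mathrm{Var}_{e_j}f\ge s^2\min_k\mu_k/2\ge\kappa s^2/(2q)$. Since $\mathbb E(f-1)^2=2-2\beta_D(-t\mathbf 1_j)$, we obtain
$$\|\Pi_cVX_D^{t\mathbf 1_j}\|_*^2\ge\frac{\kappa}{2q}\,\pi_j(\mathcal C^\perp).$$
By (12) and Lemma 6(a), the left side is at most $v_j+2\kappa^{-1/2}\varepsilon_j$. Lemmas 1(b), 9 and 13 give $\pi_j(\mathcal C^\perp)\ge1/5$ for all but $N^{2/3}$ indices. For large $N$, therefore,
$$\sum_{j\in B}v_j\ge\frac{\kappa|B|}{12q}-2\kappa^{-1/2}\varepsilon N. \tag{14}$$

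Combining (11), (13), (14) and $N\le2|B|/\gamma$ gives
$$\frac{\kappa}{24q}\le\Big(\frac{8}{\zeta\sqrt\kappa}+\frac{8d}{\gamma\kappa_*}+\frac{4}{\gamma\sqrt\kappa}\Big)\varepsilon .$$
So $\varepsilon$ is bounded below by a positive constant, and (a) completes the proof. ∎

## 7 A Reduction That Uses Only Symbol Error

Regev's reduction ordinarily uses a decoder that recovers the whole codeword. Chailloux and Tillich [18] also study the PGM beyond that regime, and [8, Section 7] relates a coherent PGM to noisy XOR equations. The next theorem assumes only a bound on the symbol-error rate.

Let $y=H^{\mathsf T}x+e$, where $x\in\mathbb F_q^m$ is uniform and $e\sim\mu^{\otimes N}$. This is a regular version of sparse learning parity with noise [19]. Call $\hat e\in y+\mathcal C^\perp$ a *solution* if its empirical distribution is within total variation distance $N^{-1/3}$ of $\mu$.

**Theorem 15.** Let $W$ have full rank, let $H$ be any matrix of the ensemble, and let $1/N\le\varepsilon\le1/2$. Suppose that a unitary circuit $U$, with ancillas in $|0\rangle$ and a final measurement of $N$ qudits, has $P_{\rm s}\le P_{\rm opt}+\varepsilon$. For large $N$, a quantum algorithm given $H$ and $y$ finds a solution with probability at least $3/4$ in
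$$\exp\big(O(N\varepsilon\ln(1/\varepsilon))\big)$$
rounds. Each round uses $U$ once, $U^\dagger$ once, and polynomially many further gates.

*Proof.* Let $V=U(\,\cdot\otimes|0\rangle)$. One round has four steps.

1. Prepare $\Psi_0$ and measure the coset of $\mathcal C^\perp$. This gives an outcome $\alpha'$ and the state $\phi_{\alpha'}$.
2. Choose $b$ uniformly from the coset $y-\alpha'$.
3. Apply $U$, then the single-qudit phases $T^b$, then $U^\dagger$.
4. Measure the channel register in the basis $\{|e\rangle\}$.

Put $\Theta(e)=T^{-e}V\phi_{e+\mathcal C^\perp}$ and $\Gamma=\mathbb E\,|\Theta(e)\rangle\langle\Theta(e)|$. Let $\bar\Gamma=\mathbb E_{h\in\mathcal C^\perp}T^h\Gamma T^{-h}$, which is $\Gamma$ dephased by a measurement of $Hz$. Given $x$ and $e$, the state just before $U^\dagger$ is $T^e\bar\Gamma T^{-e}$. If it were $T^e\Theta(e)$, the output would follow the posterior law of $e$ given $y$.

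Let $\mathcal D_y$ be the relative entropy of this posterior with respect to the actual output law. Data processing gives
$$\mathbb E\,\mathcal D_y\le-\mathrm{Tr}\,\Gamma\ln\bar\Gamma=\mathrm{Ent}(\bar\Gamma)\le\mathrm{Ent}(\Gamma)+\mathrm{Ent}(Hz).$$
The last step holds because a projective measurement does not increase the average entropy of the conditional states.

Put $C_0=qd/\kappa_*$. Under $\Gamma$, the outcome $z$ has the same law as for a uniform codeword. So (5) with $K=N$, subadditivity and concavity give $\mathrm{Ent}(Hz)\le N\eta(C_0\varepsilon)$.

Let $\mathsf K$ be a register holding $\Theta(e)$. The coordinates of $e$ are independent, so
$$\mathrm{Ent}(\Gamma)=I(e:\mathsf K)\le\sum_iI\big(e_i:\mathsf K\mid(e_j)_{j\ne i}\big).$$
The $i$th term is the mean entropy of a mixture of $q$ pure states $\Theta_j$ with weights $\mu_j$. The largest eigenvalue of this mixture is at least its purity, which is at least $1-\sum_{j,k}\mu_j\mu_k\|\Theta_j-\Theta_k\|^2$. By (1) and (3), the mean of this sum is at most $2q\kappa^{-1/2}\varepsilon_i$. Concavity gives $\mathrm{Ent}(\Gamma)\le N\eta(C_0\varepsilon)$.

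With probability at least $9/10-o(1)$ over $y$, we thus have $\mathcal D_y\le20N\eta(C_0\varepsilon)$, and solutions have posterior mass at least $1/2$. For such $y$, the success probability $p$ of one round satisfies $\mathcal D_y\ge\frac12\ln(1/p)-\ln2$. Hence $p\ge\frac14\exp(-40N\eta(C_0\varepsilon))$. Solutions can be verified in polynomial time, so $\lceil12\exp(40N\eta(C_0\varepsilon))\rceil$ rounds suffice. ∎

An efficient decoder making only $O(1)$ more expected errors than the optimum would therefore solve this problem in polynomial time. An excess of $N^\gamma$ errors, with $0<\gamma<1$, gives time $\exp(O(N^\gamma\ln N))$. We draw no hardness conclusion at constant $\varepsilon$, since [20] reports a $2^{O(N/\sqrt{\log N})}$-time algorithm for the binary decision problem.

## Appendix A. Estimates on the Tree

*Proof of Lemma 1.* (a) Let $f_\ell$ be the average fidelity of a check message entering the root. Multiplying its input symbol by a nonzero constant preserves the law of the coefficients. Hence the mean absolute overlap is $f_\ell$ for every pair of distinct inputs.

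Overlaps multiply at a variable node, and the branches are independent. The average fidelities with $d_v-1$ and $d_v$ branches are therefore
$$F_\ell=F(W)f_\ell^{d_v-1},\qquad \bar F_\ell=F(W)f_\ell^{d_v},$$
where $F(W)$ is the channel fidelity. In particular, $F_\ell^2\le\bar F_\ell\le F_\ell$.

By [1, Lemma 18] and Jensen's inequality, $\bar F_\ell^2/4\le P_\ell\le(q-1)\bar F_\ell$. The success region consists of the channels with $F_\ell\to0$, which proves the first claim. By [1, Theorem 26],
$$F_{\ell+1}\le\big((1+(q-1)F_\ell)^{d_c-1}-1\big)^{d_v-1}.$$
Since $d_v\ge3$, there is $\delta_*>0$, independent of $W$, such that $F_\ell\le\delta_*$ implies $F_{\ell+1}\le F_\ell/2$. Outside the region we thus have $F_\ell>\delta_*$ for all $\ell$. Take $p_*=\delta_*^4/4$.

(b) Call the largest trace distance between two outputs of a message its diameter. We show by induction that variable messages have diameter at most $2\tau$ and check messages have diameter at most $s$.

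Expand the $n$th input of a check, after its multiplication node, as $W_n(x)=\sum_k\omega^{kx}\widehat W_{n,k}$. The induction hypothesis gives $\|\widehat W_{n,k}\|_1\le4\tau$ for $k\ne0$. The check message is $x\mapsto\sum_k\omega^{-kx}\bigotimes_n\widehat W_{n,k}$, so its diameter is at most $q(4\tau)^{d_c-1}=s$. Diameters are subadditive at a variable node, and $\tau+d_vs\le2\tau$. This completes the induction.

At the root, replacing the $d_v$ check messages by fixed states changes any error probability by at most $d_vs$. The root error is thus at least $P_{\rm err}(W)-d_vs$. Replacing the channel output in the same way gives $P_{\rm err}(W)\ge1-1/q-\tau$. ∎

## Appendix B. Expansion of the Code and Its Dual

*Proof of Lemma 2.* For small sets we use the standard unique-neighbour argument [15]. Take $w\le\zeta N$ nodes on either side of the graph and reveal their edges one by one. For small $\zeta$, each edge hits an earlier neighbour with conditional probability at most $d_c^2w/N$. The probability that some such set has at least $5w/4$ repeated hits is at most
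$$2\sum_{1\le w\le\zeta N}(3N/w)^w\,2^{d_cw}\,(d_c^2w/N)^{5w/4}.$$
This tends to zero for a sufficiently small $\zeta\le1/(2d_c)$.

Otherwise, each such set has at least $3w-5w/2=w/2$ neighbours joined to it by exactly one edge. This proves (E1). It also proves that $\mathrm{wt}(u)\le2\,\mathrm{wt}(H^{\mathsf T}u)$ whenever $\mathrm{wt}(u)\le\zeta N$.

Now fix $u$ of weight $\gamma m$ and $y\in\mathbb F_q^N$, and put $E=Nd_v$. Label each edge by its coefficient times the entry of $u$ at its check. Listed by variable sockets, the labels form a uniform vector of weight $\gamma E$ in $\mathbb F_q^E$.

Let $\nu$ give mass $1-\gamma$ to $0$ and mass $\gamma/(q-1)$ to each other symbol, and put $h=\mathrm{Ent}(\nu)$. There are at least $\exp(Eh)/(E+1)$ vectors of weight $\gamma E$. Each has $\nu^{\otimes E}$-probability $\exp(-Eh)$.

Split such a vector into $d_v$ blocks of length $N$, according to socket number. Some block has probability at most $\exp(-Nh)$. The remaining blocks then have joint probability at least $\exp(-(E-N)h)$, and they determine the omitted block if $H^{\mathsf T}u=y$. So at most $d_v\exp((E-N)h)$ vectors give $H^{\mathsf T}u=y$, and
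$$\mathbb P\{H^{\mathsf T}u=y\}\le d_v(E+1)\exp(-Nh).$$

There are at most $\exp(mh)$ choices of $u$ of this weight. Restrict to $\mathrm{wt}(u)\ge\zeta N$ and, if $q=2$, also to $\mathrm{wt}(u)\le m-\zeta N$. In this range $h\ge h_0$ for a constant $h_0>0$. The expected number of these $u$ with $\mathrm{wt}(H^{\mathsf T}u)\le\sigma N$ is at most
$$md_v(E+1)\exp\big(N\eta(\sigma)-(N-m)h_0\big),$$
which tends to zero for a small constant $\sigma>0$.

Put $\Lambda=\max\{2,1/\sigma\}$. For odd $q$, we have shown that $\mathrm{wt}(u)\le\Lambda\,\mathrm{wt}(H^{\mathsf T}u)$ for all $u$, which gives (E2).

For $q=2$, it remains to consider $u$ within distance $\zeta N$ of the all-one vector. If $d_v$ is even, the all-one vector lies in $\ker H^{\mathsf T}$, and we replace $u$ by its complement. If $d_v$ is odd, then $\mathrm{wt}(H^{\mathsf T}u)\ge N-d_c\zeta N\ge N/2$. In both cases (E2) follows. ∎
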